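\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{property}{Property}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}

\title{A short proof of the transitivity of association signs\\
by weighted contrasts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
Jiang, Ding and Geng give conditions under which non-negative density
associations of $X$ with $Y$ and of $Y$ with $Z$ yield a non-negative density
association of $X$ with $Z$. We prove their theorem, without assuming
conditional independence, by expanding one non-negative product and integrating
once. Discrete, continuous and mixed variables are treated together, and no
stochastic ordering, double integral or correlation inequality is used. The
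equality case gives the strict form of transitivity. It also shows that the
conditions of the theorem force $Z$ to be conditionally independent of one of
the other two variables. A variant of the argument allows structural zeros.
\end{quotation}

\section{Introduction}

The sign of a log odds ratio can be lost when strata are pooled. For example, a
treatment may raise the odds of recovery in every age group and lower them in
the combined table. A linear contrast of the cell probabilities cannot behave in
this way, because its pooled value is the sum of its values in the strata. When
the sign of a log odds ratio does survive pooling, is there a linear contrast
that accounts for it? If so, does that contrast give a direct proof?

Jiang, Ding and Geng (2015), hereafter JDG, study when the signs of association
measures pass from $(X,Y)$ and $(Y,Z)$ to $(X,Z)$. We take their main theorem to
be their Theorem~5, which concerns the most stringent measure and contains their
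Theorem~1 as the conditionally independent case. They write a score or a
likelihood ratio as a conditional expectation, obtain a stochastic ordering from
a result of Xie et al.\ (2008), and apply a monotonicity lemma of VanderWeele
and Robins (2009). The theorem also follows from the theory of total positivity.
Karlin (1968) covers the conditionally independent case by the basic composition
formula. Karlin and Rinott (1980) show that multivariate total positivity of
order two is preserved by marginalization, which covers the general case; see
also Fallat et al.\ (2017). Their tool is a continuous form of the four
functions theorem of Ahlswede and Daykin (1978). Gozlan et al.\ (2019), Halikias
et al.\ (2019) and Madiman et al.\ (2025) give other approaches to that theorem,
and Chan and Pak (2026) study its equality cases. Quah and Strulovici (2012)
approach log-supermodularity through sums and integrals of functions that change
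sign once. Rudas (2014) shows that, under two natural axioms, a measure of
binary association whose sign always survives pooling must agree in sign with a
linear contrast.

We prove the main theorem by finding row and column weights for which the
contrast is non-negative in every stratum. One weight is read from the pooled
table, and the other is taken where a certain function changes sign. Choosing a
constant at a sign change is an old device, used for monotone likelihood ratios
by Karlin and Rubin (1956) and developed by Athey (2002) and by Quah and
Strulovici (2012). These works are the closest to ours in method. Here the
device is applied directly to four cells of the joint density, so that the
intermediate results of the earlier proofs are not needed.

Section~2 introduces the measures and the weighted contrast. Sections~3 and~4
state the results with and without conditional independence, and Section~5
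gives two illustrations. Section~6 compares the proofs. All proofs are in the
Appendix, whose first two items make up the whole proof of the main theorem.
Results of JDG are numbered as in arXiv:1405.4258.

\section{Association measures and weighted contrasts}

Each variable ranges over an interval or a set of consecutive integers. For a
discrete variable, integrals are sums, derivatives are differences of adjacent
levels, and ``almost everywhere'' (a.e.) means everywhere. Marginal densities
are integrals of $f(x,y,z)$ and are finite. A density whose logarithm appears in
a statement is positive. The expectations and derivatives that appear are
assumed to exist, and mixed derivatives do not depend on the order of
differentiation.

\begin{defi}
For a pair $(X,Y)$, the density association is
$\partial^2\ln f(x,y)/\partial x\partial y$ (Whittaker, 1990), the distribution
association is $\partial F(y|x)/\partial x$ (Cox and Wermuth, 2003), and the
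expectation association is $\partial E(Y|x)/\partial x$.
\end{defi}

A function $h\ge0$ is totally positive of order two (TP$_2$) if
\[
h(x,y')h(x',y)\le h(x,y)h(x',y')\qquad\text{whenever } x<x',\ y<y'.
\]
For positive $h$, this says that $h(x',y)/h(x,y)$ is non-decreasing in $y$.

\begin{property}\label{p1}
A positive function $h$ satisfies $\partial^2\ln h/\partial x\partial y\ge0$
everywhere if and only if it is TP$_2$.
\end{property}

This is the equivalence between a non-negative derivative (or difference) and
monotonicity, used once in each variable. Theorems~\ref{t1} and~\ref{t2} are
proved in the TP$_2$ form, in which they need no smoothness.

Fix $x<x'$ and $z<z'$. Each stratum $y$ has the table
\begin{equation}\label{table}
\begin{pmatrix}a(y)&b(y)\\ c(y)&d(y)\end{pmatrix}
=\begin{pmatrix}f(x,y,z)&f(x,y,z')\\ f(x',y,z)&f(x',y,z')\end{pmatrix}.
\end{equation}
We write $A,B,C,D$ for the integrals of $a,b,c,d$. Thus $f(x,z)$ is TP$_2$
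exactly when $BC\le AD$ for all such tables.

\begin{defi}
The contrast of table \eqref{table} with weights $\lambda$ and $\mu$ is
\[
\lambda\mu a-\lambda b-\mu c+d .
\]
\end{defi}

This is the diagonal sum minus the off-diagonal sum after the first row is
multiplied by $\lambda$ and the first column by $\mu$. When $\lambda=C/A$, its
integral is $(AD-BC)/A$ whatever the value of $\mu$. We are therefore free to
choose $\mu$ so as to make the contrast non-negative in every stratum.

\section{Transitivity with conditional independence}

We begin with Theorem~1 of JDG.

\begin{thm}[Density association]\label{t1}
Let $X\ind Z|Y$, and suppose that, for all $x,y,z$,
\[
(1)\ \ \frac{\partial^2\ln f(x,y)}{\partial x\partial y}\ge0,
\qquad
(2)\ \ \frac{\partial^2\ln f(y,z)}{\partial y\partial z}\ge0 .
\]
Then $\partial^2\ln f(x,z)/\partial x\partial z\ge0$ for all $x,z$.
\end{thm}

JDG remark that strict signs are also transitive. This follows from the equality
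case of our argument.

\begin{cor}\label{c1}
In Theorem~\ref{t1}, let (1) be strict at $(x,y_1)$ and (2) be strict at
$(y_2,z)$, for some $y_1$ and $y_2$. If $\int f(x,y,z)\,dy$ can be
differentiated under the integral sign, then
$\partial^2\ln f(x,z)/\partial x\partial z>0$ at $(x,z)$.
\end{cor}

The proviso is automatic for discrete $X$ and $Z$. In particular, if all three
variables are discrete and satisfy the conditions of Theorem~\ref{t1}, then
$X\ind Z$ can occur only when $X\ind Y$ or $Y\ind Z$.

\section{Transitivity without conditional independence}

\subsection{The main theorem}

The next statement is Theorem~5 of JDG, with one sentence added.

\begin{thm}[Density association]\label{t2}
Suppose that, for all $x,y,z$,
\begin{align*}
(0)\ \ &\frac{\partial^2\ln f(x,z|y)}{\partial x\partial z}\ge0, &
(1)\ \ &\frac{\partial^2\ln f(x,y)}{\partial x\partial y}\ge0,\\
(2)\ \ &\frac{\partial^2\ln f(y,z|x)}{\partial y\partial z}\ge0, &
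(3)\ \ &\frac{\partial^2\ln f(z|x,y)}{\partial x\partial y}\ge0 .
\end{align*}
Then $\partial^2\ln f(x,z)/\partial x\partial z\ge0$ for all $x,z$. The
conclusion remains true if (1) and (3) are replaced by their sum,
\[
(1')\ \ \frac{\partial^2\ln f(x,y,z)}{\partial x\partial y}\ge0 .
\]
\end{thm}

The version with $(1')$ is the marginalization theorem of Karlin and Rinott
(1980) for a positive density of three variables.

For completeness we include the two less stringent measures. The following
statement contains Theorems~2, 3, 6 and~7 of JDG. Its proof is the classical
quantile construction (Lehmann, 1955), and we claim nothing new for it.

\begin{thm}[Distribution and expectation associations]\label{t3}
Let $F(y|x)$ be non-increasing in $x$ for every $y$.
\begin{enumerate}
\item[(1)] If $F(z|x,y)$ is non-increasing in $x$ and in $y$, then $F(z|x)$ is
non-increasing in $x$.
\item[(2)] If $E(Z|x,y)$ is non-decreasing in $x$ and in $y$, then $E(Z|x)$ is
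non-decreasing in $x$.
\end{enumerate}
\end{thm}

\subsection{The interaction condition}

JDG interpret condition (3) of Theorem~\ref{t2} as a non-negative interaction.
Running our argument with $z$ as the variable of integration shows that it is
very restrictive.

\begin{cor}\label{c2}
Conditions (0), (2) and (3) of Theorem~\ref{t2} imply $X\ind Z|Y$ or
$Y\ind Z|X$.
\end{cor}

In the first case Theorem~\ref{t2} reduces to Theorem~\ref{t1}. In the second,
$f(z|x,y)=f(z|x)$, and its conclusion is condition (0) itself. The weaker
condition $(1')$ allows $Z$ to depend directly on both variables, as
Section~5.2 shows.

\subsection{Structural zeros}

The density association requires a positive density, but the TP$_2$ inequality
does not. Another choice of weights handles zeros, again with one integration.
Write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum.

\begin{thm}[Karlin and Rinott, 1980]\label{t4}
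If the joint density satisfies $f(p)f(q)\le f(p\wedge q)f(p\vee q)$ for all
triples $p$ and $q$, then $f(x,z)$ is TP$_2$.
\end{thm}

Theorem~\ref{t4} is not used in any other proof in this paper.

\section{Illustrations}

\subsection{A table with two strata}

The counts in Table~\ref{tab}, divided by 40, satisfy (0), $(1')$ and (2). The
unweighted contrasts have opposite signs in the two strata. The proof takes
$\lambda=C/A=1/2$ and any $\mu$ between the two values of $b/a$, which are 2
and~4. With $\mu=2$ both weighted contrasts are positive, and their sum is
$(AD-BC)/A=7$.

\begin{table}[ht]
\centering
\caption{Contrasts before and after weighting}\label{tab}
\smallskip
\begin{tabular}{lcccccc}\hline
 & $a$ & $b$ & $c$ & $d$ & $a-b-c+d$ & $a-b/2-2c+d$\\ \hline
$Y=0$  & 4 & 8  & 1 & 3  & $-2$ & 1\\
$Y=1$  & 2 & 8  & 2 & 12 & 4    & 6\\ \hline
pooled & 6 & 16 & 3 & 15 & 2    & 7\\ \hline
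\end{tabular}
\end{table}

\subsection{A normal regression}

Let $Z$ given $(x,y)$ be $N(\beta_1x+\beta_2y,1)$. Conditions (0), (2) and (3)
read $\beta_1\ge0$, $\beta_2\ge0$ and $-\beta_1\beta_2\ge0$. One coefficient must
vanish, in agreement with Corollary~\ref{c2}. Condition $(1')$ asks only that
the density association of $X$ and $Y$ be at least $\beta_1\beta_2$.

Condition (3) cannot simply be deleted, even for binary $X$. Let $X$ and $Y$ be
independent Bernoulli$(1/2)$ variables, with $\beta_1=1$ and $\beta_2=4$. Then
(0), (1) and (2) hold. With $\phi$ the standard normal density,
\[
R(z)=\frac{f(z|X=1)}{f(z|X=0)}=\frac{\phi(z-1)+\phi(z-5)}{\phi(z)+\phi(z-4)}
\]
has $R(1)\approx1.62$ and $R(4)=1/R(1)$, so $f(x,z)$ is not TP$_2$. Hence
Corollaries~5(1) and~6 in the arXiv version of JDG fail in the case where only
$X$, and not $Z$, is binary.

\section{Discussion and extensions}

Our proof of the main theorem chooses a threshold, expands a product and
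integrates. Compared with the proof of JDG, it removes the conditional
expectation formula, the passage from likelihood ratio ordering to stochastic
ordering, the monotonicity lemma and the separate treatment of continuous and
discrete $X$. The shortest published route we know from first principles is
through the four functions theorem. Even when reduced to three variables, that
route derives inequalities between cells of different strata, writes $AD-BC$ as
a double integral, symmetrizes it, and proves an auxiliary inequality for four
products. None of these steps occurs in the proof of Theorem~\ref{t2}.

The gain has limits. For the special case in Theorem~\ref{t1}, the composition
formula is already about as short as our proof, so the saving we claim is for
Theorem~\ref{t2}. Also, Lemma~\ref{l1} can be deduced from Chebyshev's
inequality $\mathrm{cov}\{u(Y),v(Y)\}\ge0$ for non-decreasing $u$ and $v$, and
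its proof is the sign-change proof of that inequality with the single added step
$bc/a\le d$. Little more can be removed, because the main theorem contains
Chebyshev's inequality for functions with values in $(0,1)$. To see this, let
$X$ and $Z$ be conditionally independent Bernoulli variables with success
probabilities $u(Y)$ and $v(Y)$; then $AD-BC=\mathrm{cov}\{u(Y),v(Y)\}$.

All the results hold conditionally on further covariates. The proof of
Theorem~\ref{t4} uses only inequality \eqref{four} below, so it proves the four
functions theorem on the line without a product measure. It borrows its
algebraic step from the usual proof of that theorem, where the step is applied
to products of values at two points. It borrows the pattern of normalizing,
integrating and comparing arithmetic and geometric means from a standard proof
of the Pr\'ekopa--Leindler inequality (Gardner, 2002). We are not aware of an
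earlier appearance of this combination, or of Corollary~\ref{c2}.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{lem}\label{l1}
Let $a,b,c,d$ be integrable real functions with $a>0$. If $bc\le ad$, and both
$b/a$ and $c/a$ are non-decreasing, then $BC\le AD$.
\end{lem}

\begin{proof}
Put $\lambda=C/A$, so that $\int(c-\lambda a)=0$. The set $\{c<\lambda a\}$ lies
to the left of the set $\{c>\lambda a\}$. Hence there is a number $\mu$ with
$b/a\le\mu$ on the first set and $b/a\ge\mu$ on the second, and then
$(c-\lambda a)(b-\mu a)\ge0$. (If either set is empty, then $c=\lambda a$ a.e.,
and this inequality holds a.e.\ with any $\mu$.) Expanding and dividing by $a$
gives
\begin{equation}\label{key}
\lambda b+\mu(c-\lambda a)\ \le\ bc/a\ \le\ d .
\end{equation}
Integrating gives $\lambda B\le D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
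Since $f(x,y,z)=f(x,y)f(z|x,y)$, conditions (1) and (3) add up to $(1')$. Apply
Property~\ref{p1} to table \eqref{table}. Condition (0) gives $bc\le ad$,
condition (2) makes $b/a$ non-decreasing in $y$, and condition $(1')$ makes
$c/a$ non-decreasing in $y$. Lemma~\ref{l1} gives $BC\le AD$, so $f(x,z)$ is
TP$_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Here $f(x,y,z)=f(x,y)f(y,z)/f(y)$. Conditions (0) and (3) of Theorem~\ref{t2}
hold with equality, and its conditions (1) and (2) are those of
Theorem~\ref{t1}.
\end{proof}

\begin{lem}\label{l2}
If $BC=AD$ in Lemma~\ref{l1}, then $bc=ad$ a.e., and at least one of $b/a$ and
$c/a$ is a.e.\ constant.
\end{lem}

\begin{proof}
Both inequalities in \eqref{key} must be equalities a.e. Thus $bc=ad$ and
$(c-\lambda a)(b-\mu a)=0$ a.e. Suppose that $c/a$ is not a.e.\ constant. As
$\int(c-\lambda a)=0$, the sets $\{c<\lambda a\}$ and $\{c>\lambda a\}$ both have
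positive measure, and $b/a=\mu$ a.e.\ on each. By monotonicity, $b/a=\mu$ also
on $\{c=\lambda a\}$, which lies between them.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c1}]
At the given $(x,z)$, take $a=f(x,y,z)$, $b=\partial a/\partial z$,
$c=\partial a/\partial x$ and $d=\partial^2a/\partial x\partial z$, as functions
of $y$. Conditional independence gives $bc=ad$. The ratio $c/a$ is
$\partial\ln f(x,y)/\partial x$ for continuous $X$, and $f(x+1,y)/f(x,y)-1$ for
discrete $X$. It is non-decreasing and has a positive derivative or difference
at $y_1$, so it is not a.e.\ constant. The same holds for $b/a$, using $y_2$.
Lemmas~\ref{l1} and~\ref{l2} give
\[
0<AD-BC=f(x,z)\frac{\partial^2f(x,z)}{\partial x\partial z}
-\frac{\partial f(x,z)}{\partial x}\,\frac{\partial f(x,z)}{\partial z}.
\]
With derivatives or differences, the right side has the sign of the density
association at $(x,z)$.
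\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
For $0<u<1$, the quantile $Q_x(u)=\inf\{y:F(y|x)\ge u\}$ is non-decreasing in
$x$. If $h$ is non-decreasing in both arguments, then
$E\{h(x,Y)|x\}=\int_0^1h\{x,Q_x(u)\}\,du$ is non-decreasing in $x$. Take
$h(x,y)=-F(z|x,y)$ for (1), and $h(x,y)=E(Z|x,y)$ for (2).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c2}]
Fix $x<x'$ and $y<y'$, and consider the functions of $z$
\[
a=f(z|x,y),\quad b=f(z|x,y'),\quad c=f(z|x',y),\quad d=f(z|x',y').
\]
Condition (3) gives $bc\le ad$, and conditions (2) and (0) make $b/a$ and $c/a$
non-decreasing. All four integrals are 1, so Lemma~\ref{l2} applies, and the
constant ratio must be 1. Therefore either $a=c$ and $b=d$ a.e., or $a=b$ and
$c=d$ a.e. Write $P_{x,y}$ for the law of $Z$ given $(x,y)$. The two
alternatives are unchanged by exchanging $x$ with $x'$ or $y$ with $y'$, so
\begin{equation}\label{alt}
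P_{x,y}\ne P_{x',y}\ \text{ for some }x'
\quad\Longrightarrow\quad
P_{x,y'}=P_{x,y}\ \text{ for all }y'.
\end{equation}
If $X\ind Z|Y$ fails, there is a $y_0$ for which $P_{x,y_0}$ is not constant in
$x$. Every $x$ then satisfies the left side of \eqref{alt} with $y=y_0$. Hence
$P_{x,y'}=P_{x,y_0}$ for all $x$ and $y'$, that is, $Y\ind Z|X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t4}]
The cells of table \eqref{table} satisfy
\begin{equation}\label{four}
b(s)c(t)\le a(s\wedge t)\,d(s\vee t)\qquad\text{for all }s,t.
\end{equation}
We may assume $B,C>0$. Fix $\tau>0$ and put $m=\max(\tau a,d/\tau)$. Since
$\{s\wedge t,s\vee t\}=\{s,t\}$, we have $b(s)c(t)\le m(s)m(t)$. Let $\sigma$ be
the least constant with $b\le\sigma m$ everywhere. Each $t$ with $c(t)>0$
supplies such a constant, namely $m(t)/c(t)$. Hence $0<\sigma<\infty$ and
$\sigma c\le m$. Expanding $(m-b/\sigma)(m-\sigma c)\ge0$ and using
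\eqref{four} with $s=t$, we get
\[
m(b/\sigma+\sigma c)\le m^2+bc\le m^2+ad=m(\tau a+d/\tau).
\]
All four cells vanish where $m=0$, so $b/\sigma+\sigma c\le\tau a+d/\tau$
everywhere. Integrating,
\[
2\sqrt{BC}\le B/\sigma+\sigma C\le\tau A+D/\tau .
\]
The infimum of the right side over $\tau>0$ is $2\sqrt{AD}$.
\end{proof}

\section*{References}
\begin{description}\small

\item \textsc{Ahlswede, R.} and \textsc{Daykin, D. E.} (1978). An inequality for
the weights of two families of sets, their unions and intersections.
\textit{Z. Wahrsch. Verw. Gebiete} \textbf{43}, 183--185.

\item \textsc{Athey, S.} (2002). Monotone comparative statics under uncertainty.
\textit{Quart. J. Econom.} \textbf{117}, 187--223.

\item \textsc{Chan, S. H.} and \textsc{Pak, I.} (2026). Equality conditions for
correlation inequalities. arXiv:2607.06275.

\item \textsc{Cox, D. R.} and \textsc{Wermuth, N.} (2003). A general condition
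for avoiding effect reversal after marginalization.
\textit{J. Roy. Statist. Soc. Ser. B} \textbf{65}, 937--941.

\item \textsc{Fallat, S., Lauritzen, S., Sadeghi, K., Uhler, C., Wermuth, N.}
and \textsc{Zwiernik, P.} (2017). Total positivity in Markov structures.
\textit{Ann. Statist.} \textbf{45}, 1152--1184.

\item \textsc{Gardner, R. J.} (2002). The Brunn--Minkowski inequality.
\textit{Bull. Amer. Math. Soc.} \textbf{39}, 355--405.

\item \textsc{Gozlan, N., Roberto, C., Samson, P.-M.} and \textsc{Tetali, P.}
(2019). Transport proofs of some discrete variants of the Pr\'ekopa--Leindler
inequality. arXiv:1905.04038.

\item \textsc{Halikias, D., Klartag, B.} and \textsc{Slomka, B. A.} (2019).
Discrete variants of Brunn--Minkowski type inequalities. arXiv:1911.04392.

\item \textsc{Jiang, Z., Ding, P.} and \textsc{Geng, Z.} (2015). Qualitative
evaluation of associations by the transitivity of the association signs.
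\textit{Statistica Sinica} \textbf{25}, 1065--1079. arXiv:1405.4258.

\item \textsc{Karlin, S.} (1968). \textit{Total Positivity}, Vol.~I. Stanford
University Press.

\item \textsc{Karlin, S.} and \textsc{Rinott, Y.} (1980). Classes of orderings
of measures and related correlation inequalities. I. Multivariate totally
positive distributions. \textit{J. Multivariate Anal.} \textbf{10}, 467--498.

\item \textsc{Karlin, S.} and \textsc{Rubin, H.} (1956). The theory of decision
procedures for distributions with monotone likelihood ratio.
\textit{Ann. Math. Statist.} \textbf{27}, 272--299.

\item \textsc{Lehmann, E. L.} (1955). Ordered families of distributions.
\textit{Ann. Math. Statist.} \textbf{26}, 399--419.

\item \textsc{Madiman, M., Melbourne, J.} and \textsc{Roberto, C.} (2025). Four
function theorems through optimal transport and entropic analogs.
arXiv:2512.19003.

\item \textsc{Quah, J. K.-H.} and \textsc{Strulovici, B.} (2012). Aggregating
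the single crossing property. \textit{Econometrica} \textbf{80}, 2333--2348.

\item \textsc{Rudas, T.} (2014). Directionally collapsible parameterizations of
multivariate binary distributions. arXiv:1408.2489.

\item \textsc{VanderWeele, T. J.} and \textsc{Robins, J. M.} (2009). Properties
of monotonic effects on directed acyclic graphs. \textit{J. Mach. Learn. Res.}
\textbf{10}, 699--718.

\item \textsc{Whittaker, J.} (1990). \textit{Graphical Models in Applied
Multivariate Statistics}. Wiley.

\item \textsc{Xie, X., Ma, Z.} and \textsc{Geng, Z.} (2008). Some association
measures and their collapsibility. \textit{Statistica Sinica} \textbf{18},
1165--1183.

\end{description}
\end{document}
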